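# When Two Equilibrium Problems Act as One: Rigidity of Averaged Resolvents over an Interval of Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a fixed convex combination of the resolvents of two maximal monotone operators in a Hilbert space is the resolvent of one and the same operator for every step size in an interval. This happens exactly when the difference of the two resolvents is constant along the lines in which it points. The identity then extends to all step sizes and all weights, with no smoothness assumption. A closed convex set carries two monotone equilibrium problems with distinct resolvents that satisfy this identity on the whole space if and only if it contains a line. We also classify the pairs of convex functions with this property.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. For $F:C\times C\to\mathbb R$, the equilibrium problem asks for $x\in C$ with $F(x,y)\ge0$ for all $y\in C$. All bifunctions in this paper satisfy the usual conditions [1, 2]:

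- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\to0^+}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

For $r>0$ and $x\in H$, the resolvent $T_r^Fx$ is the unique $u\in C$ such that
$$F(u,y)+\frac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

To treat two generalized equilibrium problems together with a strict pseudocontraction $T$, Kangtunyakarn [3] proposed the hybrid algorithm
$$\begin{aligned}
z_n&=\delta_nT^F_{r_n}(x_n-r_nAx_n)+(1-\delta_n)T^G_{s_n}(x_n-s_nBx_n),\\
y_n&=\alpha_nz_n+(1-\alpha_n)Tz_n,\\
C_{n+1}&=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1.
\end{aligned}\tag{1.2}$$
Here $x_1\in C=C_1$, the mappings $A,B:C\to H$ are inverse strongly monotone, and the step sizes vary in compact intervals. By letting the two problems coincide, [3, Theorem 4.2] obtains an algorithm for one bifunction $K$, in which
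$$z_n=T_{r_n}^K(x_n-r_nAx_n).\tag{1.3}$$

It is natural to ask when this reduction is possible for two *different* problems. We study the case $B=A$, $s_n=r_n$, $\delta_n=\delta\in(0,1)$, where the question becomes: given $0<a<b$, when is there one bifunction $K$ with
$$T_r^Kx=\delta T_r^Fx+(1-\delta)T_r^Gx,\quad\forall x\in H,\ \forall r\in[a,b]\,?\tag{1.4}$$

The same question makes sense for the resolvents $J_r^M=(I+rM)^{-1}$ of maximal monotone operators. For a single step size there is then no obstruction.

**Theorem 1.1** (see [4]). *Let $M,N$ be maximal monotone, $\delta\in[0,1]$, and $r>0$. There is a unique maximal monotone operator $R$ with $J_r^R=\delta J_r^M+(1-\delta)J_r^N$.*

The operator $R$ is the resolvent average of Bartz, Bauschke, Moffat, and Wang. For subdifferentials the result goes back to Moreau [5]. In general $R$ depends on $r$, and our question is when it does not.

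The closest earlier result known to us is due to Bauschke, Bui, and Wang [6, Theorem 4.3], who determined when a convex combination of metric projections is a metric projection. That is the case of normal cone operators, whose resolvents do not depend on $r$. In another direction, Yu [7] used the average of proximal mappings as an approximation to the proximal mapping of the average. For two functions, our results determine when this replacement is exact on an interval of step sizes.

The answer involves the following notion.

**Definition 1.2.** A mapping $\Phi:H\to H$ is *straight* if
$$\Phi(x+t\Phi x)=\Phi x,\quad\forall x\in H,\ \forall t\in\mathbb R.\tag{1.5}$$

For polynomial $\Phi$, the mappings $I+\Phi$ are the quasi-translations that originate in work of Gordan and Noether; see [8].

We prove that the resolvent average is independent of $r$ on an interval exactly when $J_r^M-J_r^N$ is straight there. The main difficulty is to show that this property spreads from any interval to all $r>0$, although resolvents are in general only locally Lipschitz in $r$. It follows that (1.4) can hold with distinct resolvents $T_r^F,T_r^G$ if and only if $C$ contains a line. We then apply these results to algorithm (1.2) and to convex minimization.

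## 2. Preliminaries

For a maximal monotone operator $M$, we write $M_r=(I-J_r^M)/r$ for its Yosida approximation.

**Lemma 2.1** (see [9, Chapter 23]). *The mapping $M_r$ is $1/r$-Lipschitz, the graph of $M$ is $\{(J_r^Mx,M_rx):x\in H\}$, and*
$$M_s\big(x+(s-r)M_rx\big)=M_rx,\quad\forall r,s>0,\ \forall x\in H.\tag{2.1}$$
*As $r\to0^+$, $J_r^Mx$ converges to the projection of $x$ onto $\overline{\operatorname{dom}M}$.*

By (2.1), $\|M_sx-M_rx\|\le|s-r|\,\|M_rx\|/s$. Hence $(r,x)\mapsto M_rx$ is locally Lipschitz.

**Lemma 2.2** (see [10] and [11, Proposition 2.1]). *For $x\in C$, let*
$$M^Fx=\{x^*\in H:F(x,y)\ge\langle x^*,y-x\rangle,\ \forall y\in C\},$$
*and let $M^Fx=\emptyset$ for $x\notin C$. Then $M^F$ is maximal monotone, and its resolvents are the mappings $T_r^F$.*

For $x\in C$, (1.1) and (A2) give $\|x-T_r^Fx\|^2\le-rF(x,T_r^Fx)$. Since $F(x,\cdot)$ has a continuous affine minorant, $T_r^Fx\to x$ as $r\to0^+$. Therefore
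$$\overline{\operatorname{dom}M^F}=C,\qquad\lim_{r\to0^+}T_r^Fx=P_Cx,\quad\forall x\in H.\tag{2.2}$$

**Lemma 2.3** (see [12, Chapters 5 and 6]). *A locally Lipschitz curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative. A Lipschitz mapping from a separable Hilbert space into a Hilbert space is Gâteaux differentiable on a dense set.*

The next lemma concerns holomorphic functions with values in a complex Hilbert space.

**Lemma 2.4** (see [13] and [14, Chapter 4]). *Let $\Lambda=[0,\lambda]$ or $[-\lambda,0]$, where $0<\lambda<1/12$.*

1. *A uniformly bounded sequence of holomorphic functions on $\{|h|<1/6\}$ that converges on $\Lambda$ converges locally uniformly.*
2. *There is $\mu\in(0,1/12)$, depending only on $\lambda$, with the following property. If $\varphi$ is holomorphic on $\{|h|<1/12\}$, with $\|\varphi\|\le c_1$ on $\Lambda$ and $\|\varphi\|\le c_2$ on the disc, then*
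$$\|\varphi(h)\|\le c_1^{7/8}c_2^{1/8},\quad|h|\le\mu.\tag{2.3}$$

Part (1) is Vitali's theorem. Part (2) is the two-constants theorem for $\log\|\varphi\|$, because the harmonic measure of $\Lambda$ in the slit disc tends to $1$ at $0$.

Now fix maximal monotone operators $M,N$, and put
$$W_r=M_r-N_r=-\frac1r\big(J_r^M-J_r^N\big),\qquad Z_r^\theta=N_r+\theta W_r,\quad\theta\in\mathbb R.$$
Clearly $W_r$ is straight if and only if $J_r^M-J_r^N$ is. We call $Z^\theta$ *consistent* on a nonempty set $S\subset(0,\infty)$ if
$$Z^\theta_s\big(x+(s-r)Z^\theta_rx\big)=Z^\theta_rx,\quad\forall r,s\in S,\ \forall x\in H.\tag{2.4}$$

For $\theta\in[0,1]$, the operator of Theorem 1.1 has graph $\{(x-rZ_r^\theta x,Z_r^\theta x):x\in H\}$, and (2.4) says that this graph is the same for all $r\in S$. So in this case, consistency means that one maximal monotone operator has resolvent $\theta J_r^M+(1-\theta)J_r^N$ for every $r\in S$.

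**Lemma 2.5.**

1. *If $Z^\delta$ is consistent on $S$ for some $\delta\in(0,1)$, then $W_r$ is straight at every accumulation point $r>0$ of $S$.*
2. *If $W_r$ is straight for every $r$ in an interval $S$, then $Z^\theta$ is consistent on $S$ for every real $\theta$.*

*Proof.* Fix $r,x,\theta$ and put $y=x+hZ_r^\theta x$. By (2.1), $M_{r+h}y=M_r(y-hM_{r+h}y)$. Also $M_{r+h}y=M_rx+O(h)$. The same holds for $N$. Hence, as $h\to0$,
$$\begin{aligned}
M_{r+h}(x+hZ_r^\theta x)&=M_r\big(x-h(1-\theta)W_rx\big)+O(h^2),\\
N_{r+h}(x+hZ_r^\theta x)&=N_r\big(x+h\theta W_rx\big)+O(h^2).
\end{aligned}\tag{2.5}$$

(1) By continuity, we may assume $r\in S$. Given $x_0\in H$, let $\gamma:\mathbb R\to H$ solve $\gamma'=W_r\gamma$, $\gamma(0)=x_0$. For almost every $t$, both $M_r\circ\gamma$ and $N_r\circ\gamma$ are differentiable at $t$. For such $t$, put $x=\gamma(t)$. Since $x+\tau W_rx=\gamma(t+\tau)+o(\tau)$, (2.5) yields
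$$Z_{r+h}^\delta(x+hZ_r^\delta x)-Z_r^\delta x=-h\delta(1-\delta)(W_r\circ\gamma)'(t)+o(h).$$
The left side vanishes along a sequence of nonzero $h\to0$. Thus $W_r\circ\gamma$ is constant and $\gamma(t)=x_0+tW_rx_0$. This is (1.5).

(2) The cases $\theta=0,1$ are (2.1), so assume $\theta\ne0,1$. Given $r_0\in S$ and $x_0\in H$, let $\gamma:S\to H$ solve $\gamma'(r)=Z_r^\theta\gamma(r)$, $\gamma(r_0)=x_0$. For almost every $r$, the curves $M_r\gamma(r)$ and $N_r\gamma(r)$ have derivatives, say $u'$ and $v'$.

Put $x=\gamma(r)$, so that $\gamma(r+h)=x+hZ_r^\theta x+o(h)$. By (2.5), the functions
$$\tau\mapsto M_r(x+\tau W_rx),\qquad\tau\mapsto N_r(x+\tau W_rx)$$
have derivatives $-u'/(1-\theta)$ and $v'/\theta$ at $0$. By straightness, these functions differ by a constant. Hence $\theta u'+(1-\theta)v'=0$. Thus $Z_r^\theta\gamma(r)$ is constant and $\gamma(r)=x_0+(r-r_0)Z_{r_0}^\theta x_0$. This is (2.4). $\square$

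The last part of the next proof is the classical argument that entire solutions of the eikonal equation are affine.

**Lemma 2.6.** *A straight Lipschitz gradient $\Phi=\nabla u$ on $H$ is constant.*

*Proof.* By straightness,
$$u(x+t\Phi x)=u(x)+t\|\Phi x\|^2.\tag{2.6}$$
Apply this with $t=1$ at $x$ and at $x'$. Expanding $u$ around $x$ and around $x+\Phi x$, where its gradient is $\Phi x$, we get
$$\|\Phi x'\|^2-\|\Phi x\|^2=\langle\Phi x,\Phi x'-\Phi x\rangle+O(\|x'-x\|^2).$$
The left side also equals $2\langle\Phi x,\Phi x'-\Phi x\rangle+O(\|x'-x\|^2)$. It is therefore $O(\|x'-x\|^2)$, so $\|\Phi\|$ is a constant $c$.

Suppose $c>0$. Since $u$ is $c$-Lipschitz, (2.6) gives, as $t\to\pm\infty$,
$$|u(y)-u(x)-tc^2|\le c\|y-x-t\Phi x\|=|t|c^2\mp\langle\Phi x,y-x\rangle+o(1).$$
The two signs together give $u(y)-u(x)=\langle\Phi x,y-x\rangle$. Hence $u$ is affine. $\square$

## 3. Main Results

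**Theorem 3.1.** *Let $M$ and $N$ be maximal monotone operators in a real Hilbert space $H$. The following are equivalent.*

(i) *There are $\delta\in(0,1)$, $0<a<b$, and a maximal monotone $R$ such that $J_r^R=\delta J_r^M+(1-\delta)J_r^N$ for all $r\in[a,b]$.*

(ii) *There are $0<a<b$ such that $J_r^M-J_r^N$ is straight for all $r\in[a,b]$.*

(iii) *The mapping $J_r^M-J_r^N$ is straight for all $r>0$.*

(iv) *For each $\theta\in[0,1]$, there is a maximal monotone $R^\theta$ such that $J_r^{R^\theta}=\theta J_r^M+(1-\theta)J_r^N$ for all $r>0$.*

When these conditions hold, we say that $M$ and $N$ *merge*.

*Proof.* Lemma 2.5 gives (i)$\Rightarrow$(ii) and (iii)$\Rightarrow$(iv), and (iv)$\Rightarrow$(i) is trivial. It remains to prove (ii)$\Rightarrow$(iii).

Every point of $H$ lies in a separable closed subspace invariant under all $J_r^M$ and $J_r^N$. To obtain one, adjoin images and take closed spans countably many times. By Minty's theorem, the restricted mappings are resolvents of maximal monotone operators in that subspace. So we may assume that $H$ is separable.

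Let $S$ be the largest interval containing $[a,b]$ on which $W_r$ is straight. By continuity, $S$ is closed in $(0,\infty)$. It suffices to show that each $r_0\in S$ is an interior point. Replacing $M,N$ by $r_0M,r_0N$, we assume $r_0=1$. Choose $\Lambda$ as in Lemma 2.4 with $1+\Lambda\subset S$, and let $\mu$ be given by that lemma.

*Step 1. We regard the weight as a variable and find lines through every point.*

For $q=(\theta,x)\in\mathbb R\times H$ and $h\in\Lambda$, define
$$Z(q)=Z_1^\theta x,\qquad y_h(q)=x+hZ(q),\qquad w_h(q)=W_{1+h}\,y_h(q),$$
and put
$$\eta_h(q)=\big(1,-hw_h(q)\big),\qquad g_h(q)=\big(y_h(q),w_h(q)\big).$$

By Lemma 2.5(2), (2.4) holds on $S$ for all real weights. Write $y=y_h(q)$ and $w=w_h(q)$. Then $Z_{1+h}^\theta y=Z(q)$, and hence $Z_{1+h}^{\theta+t}y=Z(q)+tw$. Now apply (2.4) with weight $\theta+t$ to pass from $1+h$ back to $1$. This gives
$$Z\big(q+t\eta_h(q)\big)=Z(q)+tw_h(q).\tag{3.1}$$
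So $y_h$ is constant on this line, and therefore so is $w_h$:
$$g_h\big(q+t\eta_h(q)\big)=g_h(q),\quad\forall t\in\mathbb R,\ \forall h\in\Lambda.\tag{3.2}$$

*Step 2. We extend the directions of these lines holomorphically in $h$.*

Let $-1<\theta<2$. Suppose first that $M_1$ and $N_1$ are Gâteaux differentiable at $x$. Put $L=\theta M_1'(x)+(1-\theta)N_1'(x)$, so that $\|L\|\le3$. Differentiating (3.1) at $t=0$ gives
$$w_h(q)=(I+hL)^{-1}W_1x,\quad h\in\Lambda.$$
Thus $w_h(q)$ extends holomorphically to $|h|<1/6$, with values in the complexification of $H$, and
$$\|w_h(q)\|\le2\|W_1x\|.\tag{3.3}$$

Such points $x$ are dense, by Lemma 2.3 applied to the pair $(M_1,N_1)$. For $h\in\Lambda$, the mapping $w_h$ is continuous. By Lemma 2.4(1), the extension therefore exists for every $q\in(-1,2)\times H$. It satisfies (3.3), is jointly continuous in $(h,q)$, and is real for real $h$. The formulas for $y_h,\eta_h,g_h$ now extend these mappings as well.

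*Step 3. We extend (3.2) in an approximate form.*

Fix $x_0\in H$ and put
$$\Omega=\{(\theta,x):-1<\theta<2,\ \|x-x_0\|<\|W_1x_0\|+1\}.$$
Let $\Omega'$ consist of the points at distance at least $1/2$ from the complement of $\Omega$. Below, $c$ denotes constants depending only on $M,N,x_0$, and so does the required smallness of $\ell$.

On $\Omega$, the mapping $g_h$ is bounded by $c$ for $|h|<1/6$ and is $c$-Lipschitz for $h\in\Lambda$. By (2.3),
$$\|g_h(q)-g_h(q')\|\le c\|q-q'\|^{7/8},\quad q,q'\in\Omega,\ |h|\le\mu.\tag{3.4}$$
We claim that, for small $\ell>0$,
$$\big\|g_h\big(q+\ell\eta_h(q)\big)-g_h(q)\big\|\le c\ell^{3/2},\quad q\in\Omega',\ h\in[-\mu,\mu].\tag{3.5}$$
The expression in (3.5) is not known to be analytic in $h$, so we first smooth $g_h$ in finitely many directions.

Fix $q\in\Omega'$. By Cauchy's estimates,
$$\eta_h(q)=\sum_{j\ge0}(6h)^je_j,\qquad e_j\in\mathbb R\times H,\quad\|e_j\|\le c.$$
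Let $n=\lceil1/\ell\rceil$. For $\xi\in\mathbb R^n$, put $E\xi=\sum_{j<n}\xi_je_j$, and let $v(h)=((6h)^j)_{j<n}$. Write $|\cdot|_1$ for the $\ell^1$-norm. Then $|v(h)|_1\le2$ for $|h|<1/12$. For real $h$ in this disc,
$$\|E\xi\|\le c|\xi|_1,\qquad\|Ev(h)-\eta_h(q)\|\le c2^{-n}\le c\ell.\tag{3.6}$$

Let $\psi$ be a fixed $C^1$ probability density supported in $[-1,1]$. For $|\xi|_1<3\ell$, define
$$\Gamma_h(\xi)=\int_{\mathbb R^n}g_h\big(q+E(\xi+\ell^3\zeta)\big)\prod_{j<n}\psi(\zeta_j)\,d\zeta.$$
On the support of the density, $|\ell^3\zeta|_1\le2\ell^2$. So every point $q'$ at which $g_h$ is evaluated lies within $c\ell$ of $q$, and hence in $\Omega$.

Differentiating the density shows that $\Gamma_h$ is $C^1$ in $\xi$. Its partial derivatives are holomorphic in $h$ and bounded by $c\ell^{-3}$, with $c$ independent of $n$. Hence
$$\varphi_\xi(h)=\sum_{j<n}(6h)^j\,\partial_j\Gamma_h(\xi)$$
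is holomorphic and bounded by $c\ell^{-3}$ on $|h|<1/12$. For real $h$, it is the derivative of $\Gamma_h$ at $\xi$ in the direction $v(h)$.

Let $h\in\Lambda$. Since $\eta_h$ is $c$-Lipschitz, (3.6) gives $\|Ev(h)-\eta_h(q')\|\le c\ell$ at all the points $q'$ above. By (3.2), for small $\tau$,
$$\|g_h(q'+\tau Ev(h))-g_h(q')\|=\|g_h(q'+\tau Ev(h))-g_h(q'+\tau\eta_h(q'))\|\le c\ell|\tau|.$$
Thus $\|\varphi_\xi\|\le c\ell$ on $\Lambda$. By (2.3),
$$\|\varphi_\xi(h)\|\le c\,\ell^{7/8}\ell^{-3/8}=c\ell^{1/2},\quad|h|\le\mu.$$

For $h\in[-\mu,\mu]$, integration along $\xi=\tau v(h)$, $0\le\tau\le\ell$, now gives
$$\|\Gamma_h(\ell v(h))-\Gamma_h(0)\|\le c\ell^{3/2}.$$
By (3.4) and (3.6), these two values of $\Gamma_h$ differ from $g_h(q+\ell\eta_h(q))$ and $g_h(q)$, respectively, by at most $c(\ell^2)^{7/8}$. This proves (3.5).

*Step 4. We recover the exact identity.*

Fix a nonzero $h\in[-\mu,\mu]$ and $t\in(0,1]$. Put $q_0=(0,x_0)$. By (3.3), the segment $q_0+[0,1]\eta_h(q_0)$ is at distance at least $1$ from the complement of $\Omega$.

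For large $m$, let $\ell=t/m$ and $q_{i+1}=q_i+\ell\eta_h(q_i)$. By (3.5) and induction, for $i\le m$ we have
$$\|g_h(q_i)-g_h(q_0)\|\le ci\ell^{3/2},\qquad\|q_i-q_0-i\ell\eta_h(q_0)\|\le c\ell^{1/2},\qquad q_i\in\Omega'.$$
Letting $m\to\infty$ gives $y_h(q_0+t\eta_h(q_0))=y_h(q_0)$. Put $w=w_h(q_0)$, $x_t=x_0-thw$, and $y=x_0+hN_1x_0$. Then this equality reads
$$x_t+hZ_1^tx_t=y,\qquad\text{so that}\qquad Z_1^tx_t=N_1x_0+tw.\tag{3.7}$$
It also holds for $t=0$.

For $t\in[0,1]$, let $R^t$ be the maximal monotone operator with $(R^t)_1=Z_1^t$, given by Theorem 1.1. By (2.1) and (3.7), $(R^t)_{1+h}\,y=N_1x_0+tw$, which is affine in $t$. Since $R^0=N$ and $R^1=M$, we conclude that
$$(R^t)_{1+h}\,y=Z_{1+h}^t\,y.$$

Every $y\in H$ arises in this way, from $x_0=y-hN_{1+h}y$, and $\mu$ does not depend on $x_0$. Hence $Z^{1/2}$ is consistent on $[1-\mu,1+\mu]$. By Lemma 2.5(1), $W_r$ is straight on this interval. Thus $S$ is open, and $S=(0,\infty)$. $\square$

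We can now answer question (1.4).

**Theorem 3.2.** *Let $F,G:C\times C\to\mathbb R$ satisfy* (A1)–(A4)*, and let $\delta\in(0,1)$ and $0<a<b$. A bifunction $K$ satisfying* (A1)–(A4) *and* (1.4) *exists if and only if $T_r^F-T_r^G$ is straight for all $r>0$. In that case, for all $r>0$ and $x\in H$,*
$$T_r^{\theta F+(1-\theta)G}x=\theta T_r^Fx+(1-\theta)T_r^Gx,\quad\forall\theta\in[0,1],\tag{3.8}$$
$$\theta T_r^Fx+(1-\theta)T_r^Gx\in C,\quad\forall\theta\in\mathbb R.\tag{3.9}$$
*The set $C$ carries such a pair $F,G$ with distinct resolvents if and only if $C$ contains a line.*

*Proof.* Put $M=M^F$ and $N=M^G$. By Lemma 2.2 and Theorem 3.1, (1.4) implies straightness for all $r>0$. Conversely, assume straightness. We prove (3.8), which gives (1.4), and (3.9).

By Lemma 2.5(2), $Z^\theta$ is consistent on $(0,\infty)$ for every real $\theta$. Fix $r,x,\theta$, and put $p^*=Z_r^\theta x$ and $p=x-rp^*$. Thus $p$ is the point in (3.9). For $s>0$, let
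$$u_s=T_s^F(p+sp^*),\qquad v_s=T_s^G(p+sp^*).$$
Consistency gives $\theta u_s+(1-\theta)v_s=p$. By (2.2) and nonexpansiveness, $u_s$ and $v_s$ both tend to $P_Cp$ as $s\to0^+$. Hence $p=P_Cp$, which proves (3.9).

Next, let $\theta\in[0,1]$. The bifunction $K_\theta=\theta F+(1-\theta)G$ satisfies (A1)–(A4). For $y\in C$, (1.1) and (A2) give
$$F(y,u_s)\le\frac1s\langle p+sp^*-u_s,u_s-y\rangle\le\langle p^*,u_s-y\rangle+\frac1s\langle p-u_s,p-y\rangle.$$
The same holds for $G$ and $v_s$. Taking the convex combination, we obtain
$$\theta F(y,u_s)+(1-\theta)G(y,v_s)\le\langle p^*,p-y\rangle.$$
Letting $s\to0^+$ and using (A4), we get $K_\theta(y,p)\le\langle p^*,p-y\rangle$. Thus $\langle p^*-y^*,p-y\rangle\ge0$ whenever $y^*\in M^{K_\theta}y$. By maximality, $p^*\in M^{K_\theta}p$. This proves (3.8).

Finally, if $T_r^Fx\ne T_r^Gx$, then (3.9) exhibits a line in $C$. Conversely, suppose $C$ contains a line with direction $e\ne0$, so that $C+\mathbb Re=C$. Take $G=0$ and $F(x,y)=\langle e,y-x\rangle$. Then $T_r^{\theta F}x=P_Cx-\theta re$, and (1.4) holds with $K=\delta F$. $\square$

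## 4. Applications

We first return to algorithm (1.2), with $B=A$, $s_n=r_n$, and $\delta_n=\delta\in(0,1)$. Fix $0<a<b$. We say that $K$ *replaces* $(F,G)$ if using (1.3) in place of the first line of (1.2) leaves the iterates $x_n$ unchanged, as long as they are defined. We require this for every $x_1\in C$, every inverse strongly monotone $A$, every strict pseudocontraction $T$, and all $\alpha_n\in[0,1)$ and $r_n\in[a,b]$.

**Theorem 4.1.** *Some bifunction replaces $(F,G)$ if and only if $T_r^F-T_r^G$ is straight for all $r>0$, and then $\delta F+(1-\delta)G$ does so. If $C$ contains no line, this happens only when $T_r^F=T_r^G$ for all $r>0$.*

*Proof.* If (1.4) holds, then $K$ replaces $(F,G)$. Conversely, suppose $K$ replaces $(F,G)$, and let $x\in H$ and $r\in[a,b]$. Take $T=I$, $r_1=r$, and the constant mapping $A\equiv(x_1-x)/r$. In both algorithms, the first resolvents are evaluated at $x$, and $y_1=z_1$.

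The midpoint $(x_1+z_1)/2$ lies in $C$ and is the point of $\{z:\|z_1-z\|\le\|x_1-z\|\}$ nearest to $x_1$. So it equals $x_2$. Hence $x_2$ determines $z_1$, and (1.4) follows. Now apply Theorem 3.2. $\square$

For convex minimization, the merging pairs can be listed. The two functions must agree in one group of variables and have the same quadratic part in the others.

**Theorem 4.2.** *Let $f,g:H\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous. Then $\partial f$ and $\partial g$ merge if and only if there is an orthogonal decomposition $H=H_0\oplus H_1$ such that*
$$\partial f=L_f\times D,\qquad\partial g=L_g\times D.\tag{4.1}$$
*Here $D$ is maximal monotone in $H_1$, and $L_f,L_g$ are maximal monotone operators in $H_0$ whose graphs are translates of one linear subspace.*

*Proof.* If (4.1) holds, the resolvents of $L_f$ and $L_g$ are affine with the same linear part. So $J_r^{\partial f}-J_r^{\partial g}$ is constant, and hence straight.

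Conversely, suppose that $M=\partial f$ and $N=\partial g$ merge. Proximal mappings are gradients [5]. By Lemma 2.6, $J_r^M-J_r^N$ is therefore a constant vector $k_r$. For every $r>0$, the graph of $R^\theta$ is then
$$\operatorname{gra}N+\theta(k_r,-k_r/r).$$
It follows that $\operatorname{gra}N$ is invariant under translation by $\theta(k_r-k_1,k_1-k_r/r)$. This holds for $\theta\in[0,1]$, and hence for all real $\theta$. For $J=J_1^N$, it means that
$$J\big(x+\theta(1-1/r)k_r\big)=Jx+\theta(k_r-k_1).\tag{4.2}$$

Let $H_0$ be the closed span of $\{k_r:r\ne1\}$, and let $H_1=H_0^\perp$. By continuity, $k_1\in H_0$. By (4.2), for $y\in H_0$ the difference $Qy=J(x+y)-Jx$ lies in $H_0$ and does not depend on $x$. The mapping $Q$ is additive and continuous, so it is linear.

Write $J=\nabla u$ and $x=x'+x''$ with $x'\in H_0$, $x''\in H_1$. The $H_1$-component of $Jx$ does not depend on $x'$. Hence neither does $u(x'+x'')-u(x')$, and so the $H_0$-component of $Jx$ does not depend on $x''$. Thus
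$$J_1^Nx=Qx'+d+J''x'',\qquad J_1^Mx=Qx'+d+k_1+J''x'',$$
where $d\in H_0$ and $J'':H_1\to H_1$ is firmly nonexpansive. Passing to graphs gives (4.1). $\square$

Two rigidity statements need only the step sizes of one sequence $\{r_n\}$, provided it takes infinitely many values.

**Theorem 4.3.** *Let $F,G,K$ satisfy* (A1)–(A4)*, and let $\delta\in(0,1)$. Suppose that $T_r^K=\delta T_r^F+(1-\delta)T_r^G$ on $H$ for infinitely many $r\in[a,b]\subset(0,\infty)$. Then $T_r^F=T_r^G$ for all $r>0$ in each of the following cases:*

(i) *$C$ is bounded;*

(ii) *$F(x,y)=f(y)-f(x)$ and $G(x,y)=g(y)-g(x)$ for convex lower semicontinuous $f,g:C\to\mathbb R$, and either $C$ contains no line or $f$ and $g$ have a common minimizer.*

*Proof.* Let $r$ be an accumulation point of the given step sizes. By Lemma 2.5(1), $\Phi=T_r^F-T_r^G$ is straight. It suffices to show that $\Phi=0$, since then $M^F=M^G$.

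(i) Fix $x\in H$, and put $k=\Phi x$ and $v_t=T_r^G(x+tk)$. By straightness, $v_t+k\in C$. For $y\in C$,
$$\langle x+tk-v_t,y-v_t\rangle\le-rG(y,v_t).$$
The right side is bounded above because $C$ is bounded. Divide by $t$, let $t\to\infty$, and take the supremum over $y$. This gives
$$\liminf_{t\to\infty}\langle k,v_t\rangle\ge\sigma:=\sup_{y\in C}\langle k,y\rangle.$$
But $\langle k,v_t\rangle\le\sigma-\|k\|^2$. Hence $k=0$.

(ii) By Lemma 2.6, $\Phi$ is a constant $k$. It vanishes at a common minimizer, if there is one. Also, both resolvents have ranges dense in $C$ by (2.2), so $C+k=C$. If $C$ contains no line, this forces $k=0$. $\square$

We close with three examples that show the limits of these statements.

**Example 4.4** (straightness cannot be strengthened). Let $\Phi$ be straight and nonexpansive. On $C=H$, take
$$F(x,y)=\langle x+\Phi x,y-x\rangle,\qquad G(x,y)=\langle x,y-x\rangle.$$
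For $\theta\in[0,1]$, substitution and (1.5) give
$$T_r^{\theta F+(1-\theta)G}x=\frac x{1+r}-\frac{\theta r}{1+r}\,\Phi\Big(\frac x{1+r}\Big).$$
So (3.8) holds, and every straight Lipschitz mapping occurs in Theorem 3.2 up to rescaling.

For instance, let $H=\mathbb C\times\mathbb R$, and put
$$p=\frac z{1+i\tau},\qquad\Phi(z,\tau)=\chi(p)\,(ip,1),$$
where $\chi\not\equiv0$ is real, smooth, compactly supported, and $\chi(0)=0$. The value of $p$ is constant along the line through $(z,\tau)$ with direction $(ip,1)$, so $\Phi$ is straight. Its derivative is bounded, so it is nonexpansive after $\chi$ is multiplied by a small constant. These lines form the classical fibration of $\mathbb R^3$ by pairwise skew lines; see [15]. The two problems merge, have distinct resolvents, and share the solution $0$. By Theorem 4.3(ii), this is impossible for convex minimization.

**Example 4.5** (no finite number of step sizes suffices in Theorem 3.1). Given finitely many positive rational step sizes, choose a positive integer $m$ such that $mr/(1+r)$ is an integer for each of them. On $H=\mathbb R$, let
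$$Rx=x+\frac{\sin2\pi mx}{2\pi m},\qquad Mx=Rx+1,\qquad Nx=Rx-1.$$
For each of the given step sizes,
$$J_r^M=J_r^R-\frac r{1+r},\qquad J_r^N=J_r^R+\frac r{1+r},$$
so $J_r^R=(J_r^M+J_r^N)/2$. However, $M$ and $N$ are distinct and not affine. By Theorem 4.2, they do not merge.

**Example 4.6** (the identity is needed on all of $H$). Let $C$ be the closed unit disc in $\mathbb R^2$. Restrict to $C$ the bifunctions of Example 4.4 with $\Phi(\xi_1,\xi_2)=(\xi_2,0)$. The resolvents computed there are nonexpansive and fix $0$, so they map $C$ into itself. On $C$, they therefore agree with the resolvents of the restricted bifunctions. Thus (3.8) holds for $x\in C$, although $C$ is bounded and $T_r^F\ne T_r^G$. In particular, the last assertion of Theorem 4.1 fails if only $A=0$ is allowed.
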